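\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prb}{Problem}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\medskip}

\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\drm}{\,\mathrm{d}}

\title{Minimum-Torque Rest-to-Rest Maneuvers on $\SO$:\\
Midpoint Symmetry for Axisymmetric Bodies\\ and Uniqueness for Prolate Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider turning a fully actuated rigid body from rest to rest in a fixed time while minimizing the integral of the squared Euclidean norm of the torque. This problem is normally solved by applying a root finder to discretized necessary conditions. We prove global results about its minimizers, for targets of any size. When the moments of inertia satisfy the triangle inequalities, all optimal maneuvers are symmetric about the midpoint if and only if two of the moments are equal. In that case an optimal maneuver never takes the long way round. For a prolate axisymmetric body of any slenderness there is exactly one optimal maneuver, unless the target is a half-turn, when there are exactly two. Uniqueness fails for disc-like bodies. For axisymmetric bodies satisfying the triangle inequalities, a reversible variational integrator reproduces the symmetry exactly once the number of steps is large.
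\end{abstract}

\section{Introduction}

The subject of this paper is the least-effort reorientation of a rigid body on which no potential acts. The body starts at rest and must be at rest again, at a prescribed attitude, after a prescribed time. Effort is the integral of the squared Euclidean norm of the torque. We ask how many optimal maneuvers there are and what shape they have.

This is a standard problem of geometric optimal control. Hussein, Leok, Sanyal and Bloch \cite{HLSB} discretized it on $\SO$ and solved the discrete necessary conditions by a Newton method. That approach is developed in \cite{BHLS,LLM}, and discretizations based on the Lagrange--d'Alembert principle are analyzed in \cite{OJM}. Such computations produce an extremal, but do not tell whether it is the optimum or whether the optimum is unique. For a spherical body the extremals are the Riemannian cubics of \cite{NHP}, and the rest-to-rest optimum is a rotation about a fixed axis. For other bodies no general closed-form solution is known, and the analytical work has aimed at quasi-optimal coning motions \cite{MS}. A global theory exists for the related first order problem of minimizing the action of an axisymmetric body \cite{BF,PS}, but it rests on explicit formulas for the geodesics. We know of no counterpart for the torque cost.

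Our starting point is an observation in \cite{HLSB}. The rest-to-rest maneuver computed there is not rotationally symmetric about the middle of the time interval, and the authors attribute this to their update not being reversible. This raises the question of whether the exact optimum is symmetric. For an axisymmetric body the problem has a reversing symmetry, but minimizers need not inherit it. The usual argument of reflecting half of a minimizer \cite{Lopes} does not apply, because the velocity must stay continuous and the target must be preserved. Nor can symmetry be deduced from uniqueness, which turns out to be false for flat bodies.

Call a body \emph{physical} if its principal moments satisfy the triangle inequalities, as those of every mass distribution do. An axisymmetric body with moments $J_1=J_2$ and $J_3=cJ_1$ is physical when $c\le2$, and prolate when $c<1$. We prove the following.
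\begin{enumerate}
\item For every physical axisymmetric body and every target, every optimal maneuver is symmetric about the midpoint (Theorem \ref{thm:sym}). If the target is not a half-turn, the maneuver is homotopic to the shorter eigenaxis rotation (Theorem \ref{thm:short}).
\item For an axisymmetric body with $c\le1$ there is exactly one optimal maneuver to each target other than a half-turn, and there are exactly two to each half-turn (Theorem \ref{thm:unique}). For $c$ near $2$, some targets that are not half-turns have a whole circle of optimal maneuvers.
\item For a body with three distinct moments, even the kinetic energy of the optimum is asymmetric in time, for all small rotations about any given axis outside the principal planes (Theorem \ref{thm:triaxial}). No convergent algorithm can remove this asymmetry.
\item For a physical axisymmetric body, the minimizers of a reversible variational discretization are exactly symmetric when the number of steps is large (Theorem \ref{thm:discrete}).
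\end{enumerate}
We do not obtain the full count of minimizers for oblate bodies.

The proofs never solve the extremal equations. A rotating frame and a change of time turn these equations into the precession of a vector about a smoothed copy of itself. The smoothing operator has a spectral gap, and a Wirtinger inequality derived from Fenchel's lemma shows that a solution of moderate size is determined by its mean value and one scalar multiplier. This gives symmetry. Uniqueness comes from comparing the cost with a squared distance on the three-sphere. The rotating frame, the coning motions and the Hardy inequality that we use are classical. The last step of our Wirtinger inequality is the one familiar from magnetic Hardy inequalities \cite{LW}.

Section \ref{sec:cont} treats continuous time. The problem is stated in Section \ref{sec:form}, and Sections \ref{sec:nec} and \ref{sec:cost} give the necessary conditions and bounds on the optimal cost. Symmetry is proved in Section \ref{sec:sym}, uniqueness in Section \ref{sec:syn}, and asymmetry for three distinct moments in Section \ref{sec:tri}. Section \ref{sec:disc} treats discrete time.

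\section{Continuous-Time Results}\label{sec:cont}

\subsection{Problem Formulation}\label{sec:form}

Attitudes are lifted to unit quaternions. For $w\in\R^3$ we write $e^w=(\cos\frac{|w|}2,\frac{w}{|w|}\sin\frac{|w|}2)$ and $w_\perp=(w_1,w_2,0)$, and we call $w$ horizontal if $w_3=0$. The rotation of $\R^3$ defined by $q$ is $\Ad_q$. A curve $q(t)$ has body velocity $\omega$ if $\dot q=\frac12q\omega$. If $p$ and $q$ have body velocities $\alpha$ and $\beta$, then $pq^{-1}$ has body velocity $\Ad_q(\alpha-\beta)$.

The length $\int|\omega|\drm t$ defines the bi-invariant distance $d(p,q)=2\arccos(p\cdot q)$. We have $d(1,e^w)=|w|$ for $|w|\le2\pi$. When $|w|<2\pi$, the curve $e^{sw}$, $0\le s\le1$, is the only shortest curve of constant speed from $1$ to $e^w$.

Let $J=\mathrm{diag}(J_1,J_2,J_3)$ be positive definite. By a left translation and a rescaling of time, we take the initial attitude to be the identity and the duration to be $1$. The factor $\frac1{12}$ below is only a normalization.

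\begin{prb}\label{pb:1}
Minimize
\[
\Jc=\frac1{12}\int_0^1|\tau|^2\drm t
\]
subject to
\begin{enumerate}
\item the dynamics $\dot R=\frac12R\Omega$, $\dot M=M\times\Omega+\tau$, where $M=J\Omega$,
\item the boundary conditions $R(0)=1$, $R(1)=\pm R^*$, $\Omega(0)=\Omega(1)=0$.
\end{enumerate}
\end{prb}

We choose $R^*$ with nonnegative scalar part and call it the \emph{short lift} of the target. ``Optimal'' always means globally optimal. The spatial momentum $\Pi=\Ad_RM$ satisfies $\dot\Pi=\Ad_R\tau$. It is therefore bounded in $H^1_0$ along a minimizing sequence, and optimal maneuvers exist by compactness.

A maneuver is \emph{symmetric about the midpoint} if there is a half-turn $H$ about a principal axis such that
\begin{equation}\label{eq:symdef}
\Omega(1-t)=-H\Omega(t),\qquad \tau(1-t)=H\tau(t).
\end{equation}
In particular, its kinetic energy is the same at times $t$ and $1-t$.

Except in Section \ref{sec:tri}, the body is axisymmetric and scaled so that $J=\mathrm{diag}(1,1,c)$. Put $\eta=1/c-1$, so that $\Omega=M+\eta M_3e_3$, and define
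\[
Z(t)=\exp\Big(\eta e_3\int_0^tM_3\Big),\qquad Q=RZ^{-1},\qquad V=\Ad_ZM .
\]
Then $Q$ has body velocity $V$, and $V_3=M_3$. Since $\Pi=\Ad_QV$, we also have $\dot V=\Ad_Z\tau$. Thus Problem \ref{pb:1} takes the following equivalent form.

\begin{prb}\label{pb:2}
Minimize $\Jc(V)=\frac1{12}\int_0^1|\dot V|^2\drm t$ over $V\in H^1_0(0,1;\R^3)$ subject to
\begin{enumerate}
\item the kinematics $\dot Q=\frac12QV$, $Q(0)=1$,
\item the terminal condition $R(1)=Q(1)e^{\eta ze_3}=\pm R^*$, where $z=\int_0^1V_3\drm t$.
\end{enumerate}
\end{prb}

For a unit quaternion $q$ write $q_0+iq_3=\cos(\delta/2)e^{i\varphi/2}$ with $\delta\in[0,\pi]$. The \emph{tilt} $\delta$ is the angle between $e_3$ and $\Ad_qe_3$. The \emph{twist} $\varphi$ is defined modulo $4\pi$ when $\delta<\pi$. Quaternions with equal tilt and twist are conjugate by a rotation about $e_3$. If $Q(1)$ has tilt $\delta$ and twist $\varphi$, then $R(1)$ has tilt $\delta$ and twist $\varphi+\eta z$.

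Two operations on maneuvers preserve cost and tilt. \emph{Rotating} $V$ about $e_3$ conjugates $Q(1)$ and $R(1)$. The \emph{flip} $V\mapsto(V_1,-V_2,-V_3)$ changes the signs of $z$ and of both twists. From now on $\delta$ and $\vartheta$ are the tilt and twist of $R^*$, and by a flip we assume $\vartheta\in[0,\pi]$. The target is a half-turn exactly when $\delta=\pi$ or $\vartheta=\pi$.

\begin{lem}\label{lem:dist}
Let $Q_\varphi$ have twist $\varphi$, fixed tilt $\delta<\pi$ and fixed components $q_1,q_2$. Let $K$ have tilt less than $\pi$ and twist $\varphi_K$, and put $f(\varphi)=d(Q_\varphi,K)^2$. Then $f$ is a strictly increasing function of $|\varphi-\varphi_K|\in[0,2\pi]$, and it is strictly convex for $|\varphi-\varphi_K|\le\pi$. If $Q_\varphi=e^vK$ with $|v|<2\pi$, then $f'(\varphi)=v\cdot(e_3+\Ad_{Q_\varphi}e_3)$.
\end{lem}

\begin{pf}
We have $f=\Psi\big(r_1\cos\frac{\varphi-\varphi_K}2+r_2\big)$ with constants $r_1>0$ and $r_2$, where $\Psi(x)=4\arccos^2x$. Since $\Psi'(\cos\theta)=-8\theta/\sin\theta$, the function $\Psi$ is strictly decreasing and convex. This proves the first two claims. For the last, $Q_\varphi=e^{\varphi e_3/2}Q_0e^{\varphi e_3/2}$ has spatial velocity $\frac12(e_3+\Ad_{Q_\varphi}e_3)$, while the spatial gradient of $d(\cdot,K)^2$ at $e^vK$ is $2v$.
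\end{pf}

\subsection{Necessary Conditions}\label{sec:nec}

Introduce
\[
\sigma(t)=6t(1-t),\qquad s(t)=\int_0^t\sigma\in[0,1],\qquad u=V/\sigma .
\]
Thus $u$ is the body velocity of $Q$ in the time $s$. We use $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and ``mean'' with respect to $\mathrm{d}s=\sigma\drm t$. Since $\ddot\sigma=-12$, integration by parts and density give the Hardy identity
\begin{equation}\label{eq:hardy}
\Jc(V)=\|u\|^2+\frac1{12}\int_0^1\sigma^2|\dot u|^2\drm t .
\end{equation}
The axis $\Ad_Qe_3$ moves with speed $|u_\perp|$ in the time $s$. Hence every maneuver with tilt $\delta$ satisfies
\begin{equation}\label{eq:lower}
\Jc\ge\|u\|^2\ge d(1,Q(1))^2,\qquad \|u_\perp\|\ge\delta .
\end{equation}

Define $\Gc f=Y/\sigma$, where $-\ddot Y=12f$ and $Y(0)=Y(1)=0$. The operator $\Gc$ acts componentwise, is self-adjoint, and commutes with the reversal $s\mapsto1-s$. Its inverse sends $p$ to $-\frac1{12}\frac{\mathrm{d}^2}{\mathrm{d}t^2}(\sigma p)$. This preserves the degree $n$ of a polynomial and multiplies its leading coefficient by $(n+1)(n+2)/2$. So the orthogonal polynomials for $\sigma$ form an eigenbasis of $\Gc$, with eigenvalues $g_n=2/((n+1)(n+2))$. In particular,
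\begin{equation}\label{eq:gap}
\Gc1=1,\qquad 0\le\Gc\le\tfrac13\ \text{ on functions of mean zero.}
\end{equation}

A variation $Y$ of $V$ moves $R(1)$ with spatial velocity
\begin{equation}\label{eq:dend}
\int_0^1\Ad_QY\drm t+\eta\Big(\int_0^1Y_3\drm t\Big)\Ad_{Q(1)}e_3 .
\end{equation}
Its scalar product with $v\in\R^3$ is $\int(P+be_3)\cdot Y\drm t$, where $P=\Ad_Q^{-1}v$ and $b=\eta P_3(1)$. Since $1+\eta\ne0$, the function $P+be_3$ vanishes identically only if $v=0$. The endpoint map is therefore a submersion. By the multiplier rule, a local minimizer satisfies $-\ddot V=12(P+be_3)$ for some $v$, that is,
\begin{equation}\label{eq:EL}
u=\Gc P+be_3,\qquad \frac{\mathrm{d}P}{\mathrm{d}s}=P\times u ,
\end{equation}
with $P(0)=v$ and $b=\eta P_3(1)$. We call such a maneuver an \emph{extremal}. It is smooth in $t$, and $|P|$ has the constant value $\nu=|v|$. Let $m$ be the mean of $P$, and put
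\[
E=\|u\|^2,\quad B=\Jc-E,\quad X=\langle u,P\rangle,\quad S=\nu^2E-X^2,\quad D=\langle P,(1-\Gc)P\rangle .
\]

\begin{lem}\label{lem:id}
Every solution of \eqref{eq:EL} satisfies
\begin{equation}\label{eq:noether}
P(1)-P(0)=b\,m\times e_3 .
\end{equation}
Every extremal satisfies $P_3(1)=v_3$, $b=\eta v_3$, and
\begin{align}
\nu^2&=2X-\Jc+b^2+D,\qquad D^2\le\tfrac9{32}BS,\label{eq:nu}\\
\|u-P\|^2&\le b^2+\tfrac1{16}S,\label{eq:uP}\\
|v_3+b-z|^2&\le\tfrac9{32}B\|u_\perp\|^2 .\label{eq:v3}
\end{align}
\end{lem}

\begin{pf}
Self-adjointness gives $\int P\times\Gc P\drm s=0$. This proves \eqref{eq:noether}, and hence $P_3(1)=v_3$.

Put $F=P+be_3$. Then $u=\Gc F$, the mean of $F_3$ is $z$, and $\Jc=\langle u,F\rangle=X+bz$. For $n\ge1$ let $p_n$ be the squared norm of the component of $P$ in the $n$th eigenspace of $\Gc$. Then
\[
B=\sum g_n(1-g_n)p_n,\qquad D=\sum(1-g_n)p_n=\|F\|^2-\Jc,\qquad \|u-P\|^2=b^2+\sum(1-g_n)^2p_n .
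\]
Expanding $\nu^2=\|F-be_3\|^2$ gives the identity in \eqref{eq:nu}. Now apply \eqref{eq:hardy} to $\sigma P$, and use $\sigma^3/12\le9/32$:
\[
\sum\frac{1-g_n}{g_n}p_n=\frac1{12}\int_0^1\sigma^2|\dot P|^2\drm t\le\frac9{32}\|P\times u\|^2\le\frac9{32}S .
\]
The last step holds because $\int(P\cdot u)^2\drm s\ge X^2$. The Cauchy--Schwarz inequality now gives the bound on $D$, and $g_n(1-g_n)\le\frac29$ gives \eqref{eq:uP}.

Finally, $P+\frac1{12}\dot V\times V$ has time derivative $-be_3\times V$, so its third component is constantly $v_3$. Taking the mean and using $m_3=z-b$, we get
\[
v_3+b-z=\frac1{12}\int_0^1\sigma^3(\dot u\times u)_3\drm t .
\]
Cauchy--Schwarz and \eqref{eq:hardy} give \eqref{eq:v3}.
\end{pf}

\subsection{Coning Maneuvers and Bounds on the Cost}\label{sec:cost}

For $w\in\R^3$ and $\kappa\in\R$, consider the coning maneuver $Q=e^{sw}e^{-s\kappa e_3}$. Its velocity $u$ is $w-\kappa e_3$ rotated about $e_3$ through the angle $\kappa s$. Given $\mu\in\R$, set $\lambda=c(1-\mu)$ and $\kappa=(1-\lambda)w_3$. Since $\int\sigma^4\drm t=72/35$, identity \eqref{eq:hardy} gives
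\begin{equation}\label{eq:cone}
R(1)=e^we^{-\mu w_3e_3},\qquad \Jc=\lambda^2w_3^2+|w_\perp|^2\Big(1+\frac6{35}(1-\lambda)^2w_3^2\Big).
\end{equation}
The choice $\mu=-\eta$ gives $u\equiv w$ and $\Jc=|w|^2$. This is a reparametrized torque-free motion, which we call a \emph{free precession}.

\begin{lem}\label{lem:cost}
\begin{enumerate}
\item If $c<1$ and $\delta<\pi$, there is a free precession to $R^*$ for which $Q(1)$ has twist $\varphi\in[0,\pi)$ with $\varphi+\eta z=\vartheta$. Its cost $\Jc_0$ satisfies $\Jc_0<\pi^2$ and $\Jc_0\le\delta^2+\pi^2/(2\eta)$.
\item If $\delta=\pi$, the optimal cost is $\pi^2$.
\item If $c\le2$, the optimal cost is less than $32$ for every target.
\end{enumerate}
\end{lem}

\begin{pf}
When $Q_\varphi\ne-1$, write $Q_\varphi=e^{w(\varphi)}$ with $|w(\varphi)|<2\pi$. Lemma \ref{lem:dist} with $K=1$ shows that $|w|^2$ is convex on $[0,\pi]$, with derivative $2w_3\ge0$.

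1) We have $w_3(0)=0<w_3(\pi)$, so $\varphi+\eta w_3(\varphi)=\vartheta$ has a unique solution in $[0,\pi)$. After a rotation about $e_3$, the corresponding free precession ends at $R^*$. It has $|w|<\pi$, and by convexity
\[
|w|^2-\delta^2\le2\varphi w_3=2\varphi(\vartheta-\varphi)/\eta\le\pi^2/(2\eta).
\]

2) Here $R^*=e^w$ with $w$ horizontal and $|w|=\pi$. Use $u\equiv w$ and \eqref{eq:lower}.

3) By 1) and 2) we may assume $c\ge1$. Fix $\mu\ge0$. For $0<\delta<\pi$, the function $\varphi-\mu w_3(\varphi)$ runs continuously from $0$ to $2\pi$ on $[0,2\pi]$, so it takes the value $\vartheta$. Thus $R^*=e^we^{-\mu w_3e_3}$ for some $|w|\le2\pi$. By compactness this remains true for $\delta=0$ and $\delta=\pi$. Since $d(1,R^*)\le\pi$, the triangle inequality gives $|w|\le\pi+\mu|w_3|$.

For $c\le9/5$ take $\mu=1-1/c$. Then $|w|\le c\pi$, and the cost is at most $3.24\pi^2<32$.

For $9/5\le c\le2$ take $\mu=3/5$. Then $\lambda\in[0.72,0.8]$ and $\epsilon:=\frac6{35}(1-\lambda)^2<0.0135$. With $y=|w_3|$, the cost is at most
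\[
C(y)=\lambda^2y^2+(\ell^2-y^2)(1+\epsilon y^2),\qquad \ell=\min\{2\pi,\ \pi+3y/5\}.
\]
For $y>5\pi/3$, the derivative of $C$ with respect to $y^2$ is $\lambda^2-1+\epsilon(4\pi^2-2y^2)<0$. For $0<y<5\pi/3$ we have $(\ell^2-y^2)'=1.2\pi-1.28y\ge-0.56y$ and $1+\epsilon y^2<1.4$, so $C'\ge(2\lambda^2-0.8)y>0$. The maximum is therefore
\[
C(5\pi/3)=\frac{\pi^2}9\Big(25\lambda^2+11+\frac{110\pi^2}{21}(1-\lambda)^2\Big).
\]
This is convex in $\lambda$. It is below $30.8$ at $\lambda=0.72$ and below $31.9$ at $\lambda=0.8$.
\end{pf}

\subsection{Symmetry About the Midpoint}\label{sec:sym}

We use Fenchel's lemma: a closed curve on the unit sphere of length less than $2\pi$ lies in an open hemisphere (see \cite{Horn}). In this section a prime denotes $\mathrm{d}/\mathrm{d}s$.

\begin{lem}\label{lem:wirt}
Let $\xi:[0,1]\to\R^3$ be Lipschitz, with mean zero and $\xi(0)=\xi(1)$. Let $f:[0,1]\to\R^3$ be bounded and measurable, with $\int|f|\drm s\le2\pi-\epsilon$ and $0<\epsilon\le\pi$. Then
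\[
\|\xi'-\xi\times f\|\ge\epsilon\|\xi\| .
\]
\end{lem}

\begin{pf}
Let $\rho=|\xi|$, regarded as a function on $\R/\mathbb{Z}$. We have $|\rho'|\le|\xi'-\xi\times f|$ almost everywhere. If $\rho$ has a zero, then $\|\rho'\|\ge\pi\|\rho\|$, and we are done.

Otherwise $n=\xi/\rho$ is a closed spherical curve. It lies in no open hemisphere, because $\int\rho n\drm s=0$. Its length is thus at least $2\pi$, and so $\int|n'-n\times f|\drm s\ge\epsilon$. Choose $\theta$ with $0\le\theta'\le|n'-n\times f|$ and $\theta(1)-\theta(0)=\epsilon$, and put $\zeta=\rho e^{i\theta}$. Then
\[
|\zeta'|^2\le\rho'^2+\rho^2|n'-n\times f|^2=|\xi'-\xi\times f|^2 .
\]
Since $\zeta(1)=e^{i\epsilon}\zeta(0)$, the Fourier frequencies of $\zeta$ lie in $\epsilon+2\pi\mathbb{Z}$. Hence $\|\zeta'\|\ge\epsilon\|\zeta\|$.
\end{pf}

This leads to a test for symmetry. Its proof uses only that $\Gc$ is self-adjoint, commutes with the reversal, and satisfies \eqref{eq:gap}.

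\begin{lem}\label{lem:test}
Let $(u,P,b)$ solve \eqref{eq:EL}, with
\begin{equation}\label{eq:test}
\nu<6\pi,\qquad \int_0^1\big|u-\tfrac16P\big|\drm s+\frac\nu6<2\pi .
\end{equation}
Then $u(1-s)=\Sigma u(s)$, where $\Sigma$ is the reflection in a plane containing $e_3$ and $m$. If moreover $b=0$, then $u=P$ is constant.
\end{lem}

\begin{pf}
Let $(\tilde u,\tilde P,b)$ be another solution, with the same $b$, the same mean $m$, and $|\tilde P|\le\nu$. The difference $\xi=\tilde P-P$ has mean zero, and $\xi(0)=\xi(1)$ by \eqref{eq:noether}. Put $f=u-\frac16P$ and $\tilde f=\tilde u-\frac16\tilde P$. Then $P'=P\times f$ and $\tilde P'=\tilde P\times\tilde f$, so
\[
\xi'-\xi\times f=\tilde P\times(\Gc-\tfrac16)\xi .
\]
By \eqref{eq:gap}, the right side has norm at most $\frac\nu6\|\xi\|$. By \eqref{eq:test}, Lemma \ref{lem:wirt} applies with some $\epsilon>\nu/6$. Hence $\xi=0$.

A reflection reverses the sign of the cross product, so $\tilde u(s)=\Sigma u(1-s)$, $\tilde P(s)=\Sigma P(1-s)$ is such a solution. When $b=0$, so is $\tilde u=\tilde P\equiv m$.
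\end{pf}

It remains to show that optimal maneuvers pass the test. We treat oblate bodies first.

\begin{lem}\label{lem:oblate}
An extremal with $\Jc\le32$ and $|b|\le\nu/2$ satisfies \eqref{eq:test}.
\end{lem}

\begin{pf}
By \eqref{eq:nu},
\begin{equation}\label{eq:34}
\tfrac34\nu^2\le2X-\Jc+\big(\tfrac9{32}BS\big)^{1/2}.
\end{equation}
Since $X^2+S=\nu^2E$ and $B\le32-E$, the right side is at most $\nu\big(E(13-\frac9{32}E)\big)^{1/2}\le12.3\,\nu$. Hence $\nu\le16.4<6\pi$.

Suppose the second inequality in \eqref{eq:test} fails. Then $\|u-\frac16P\|\ge2\pi-\frac16\nu>0$, and squaring gives
\begin{equation}\label{eq:fail}
X\le2\pi\nu-12\pi^2+3E .
\end{equation}
Take $\beta,\gamma>0$ with $\beta E<\frac34$ and $\alpha:=9/(128\beta)\ge1$. In \eqref{eq:34} use
\[
\big(\tfrac9{32}BS\big)^{1/2}\le\alpha B+\beta S,\qquad \alpha B-\Jc\le32(\alpha-1)-\alpha E,\qquad 2X-\beta X^2\le\gamma X+\frac{(2-\gamma)^2}{4\beta},
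\]
and then \eqref{eq:fail}. The result is
\[
(\tfrac34-\beta E)\nu^2-2\pi\gamma\nu\le-12\pi^2\gamma+\frac{(2-\gamma)^2}{4\beta}+32(\alpha-1)-(\alpha-3\gamma)E .
\]
Minimizing the left side over $\nu$, we obtain $\Theta(E)\ge0$, where
\[
\Theta(E)=\frac{\pi^2\gamma^2}{\frac34-\beta E}-12\pi^2\gamma+\frac{(2-\gamma)^2}{4\beta}+32(\alpha-1)-(\alpha-3\gamma)E .
\]
This function is convex in $E$. We use two choices of the parameters:
\[
\begin{array}{c|ccc|cc}
\text{range of }E&\beta&\gamma&\alpha&\Theta\text{ at left end}&\Theta\text{ at right end}\\ \hline
{[0,24]}&1/50&1&225/64&<-12&<-1.2\\
{[24,32]}&1/80&13/10&45/8&<-0.4&<-3.7
\end{array}
\]
In both cases $\Theta<0$ on the whole range, which is a contradiction.
\end{pf}

For prolate bodies $\eta$ can be arbitrarily large, and a different estimate is needed.

\begin{lem}\label{lem:prolate}
Let $c<1$. An extremal with tilt $\delta$ and $\Jc\le\min\{\pi^2,\delta^2+\pi^2/(2\eta)\}$ satisfies
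\begin{equation}\label{eq:L}
\|u-P\|<\pi,\qquad \|u-P\|\le2|b|,\qquad \nu<2\pi ,
\end{equation}
and also \eqref{eq:test}.
\end{lem}

\begin{pf}
Define $p\in[0,1]$ by $B+z^2=\pi^2p$. Since $E\ge\|u_\perp\|^2+z^2$, we have $\|u_\perp\|^2\le\pi^2(1-p)$. By \eqref{eq:lower} we also have $\pi^2p\le\Jc-\delta^2\le\pi^2/(2\eta)$, so that $\eta/(1+\eta)\le1/(1+2p)$.

Now $b=\frac\eta{1+\eta}(v_3+b)$. From \eqref{eq:v3}, Cauchy--Schwarz and $9\pi^2/32<3$, we get
\[
b^2\le\frac{(z^2+B)(1+\frac9{32}\|u_\perp\|^2)}{(1+2p)^2}\le\pi^2\,\frac{p(4-3p)}{(1+2p)^2}\le\frac{3\pi^2}8 .
\]
The last step is $36p^2-20p+3\ge0$.

Put $L=\|u-P\|$. The number $S$ is the Gram determinant of $u$ and $P$, and hence also of $u$ and $u-P$. So $S\le\pi^2L^2$, and \eqref{eq:uP} gives $L^2\le16b^2/(16-\pi^2)$. Since $16-\pi^2>6$, this yields $L<\pi$ and $L\le2|b|$. Finally, $\nu\le\|u\|+L<2\pi$, and the second expression in \eqref{eq:test} is at most $\pi+\nu/3<2\pi$.
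\end{pf}

Combining these lemmas gives the first main result.

\begin{thm}\label{thm:sym}
For an axisymmetric body with $0<c\le2$ and any target, every solution of Problem \ref{pb:1} is symmetric about the midpoint.
\end{thm}

\begin{pf}
If $1\le c\le2$, then $|b|=|\eta v_3|\le\nu/2$, and Lemmas \ref{lem:cost} and \ref{lem:oblate} give \eqref{eq:test}. If $c<1$, Lemmas \ref{lem:cost} and \ref{lem:prolate} give it. By Lemma \ref{lem:test}, $V(1-t)=\Sigma V(t)$.

It follows that $Z(1-t)=Z(1)Z(t)^{-1}$. Put $H=-\Ad_{Z(1)}^{-1}\Sigma$. This is a half-turn about a horizontal axis, and every horizontal axis is principal. Since $\Ad_Z\Sigma=\Sigma\Ad_Z^{-1}$, the formulas $M=\Ad_Z^{-1}V$ and $\tau=\Ad_Z^{-1}\dot V$ give \eqref{eq:symdef}.
\end{pf}

\begin{rem}\label{rem:disc}
Theorem \ref{thm:sym} covers cases in which the optimum is not unique. Let $R^*=e^{\vartheta e_3}$ with $\vartheta\le\pi$, $c\le2$ and $c^2\vartheta^2\ge32$. A maneuver with $V_\perp\equiv0$ costs at least $z^2\ge c^2\vartheta^2$, so it is not optimal, by Lemma \ref{lem:cost}. Rotating an optimal maneuver about $e_3$ therefore produces a circle of distinct optimal maneuvers. For a thin disc, where $c=2$, this applies to all turns about the symmetry axis through $163^\circ$ to $180^\circ$.
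\end{rem}

\subsection{Homotopy Class and Uniqueness}\label{sec:syn}

The sign in $R(1)=\pm R^*$ is the homotopy class of the maneuver in $\SO$. For geodesics one can compare the two classes by cutting and pasting, but here that would make the velocity jump. The case $b=0$ of Lemma \ref{lem:test} provides a substitute.

\begin{thm}\label{thm:short}
For an axisymmetric body with $0<c\le2$ and a target that is not a half-turn, every solution of Problem \ref{pb:1} ends at the short lift $R^*$.
\end{thm}

\begin{pf}
Here $\delta<\pi$ and $0\le\vartheta<\pi$. Suppose that an optimal maneuver ends at $-R^*$, whose twist is $\vartheta+2\pi$. Minimize $\Jc$ over all maneuvers for which $R(1)$ has tilt $\delta$ and twist in $[\vartheta,4\pi-\vartheta]$. A maneuver with twist at either end of this interval can be flipped and rotated into a maneuver to $R^*$, so it costs at least the optimal cost. Since $\vartheta+2\pi$ is interior, the minimum is attained at an interior twist. Its value is less than $32$.

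This minimizer is an extremal. Its endpoint is free to move along $R(1)e^{\alpha e_3}$ for small $\alpha$, so the multiplier rule gives $P_3(1)=0$. Thus $v_3=b=0$. By Lemmas \ref{lem:oblate} and \ref{lem:test}, $u\equiv v$. Then $|v|^2<32<4\pi^2$, and $R(1)=e^v$ has $q_3=0$. Its twist must therefore be $2\pi$, and $v=w(2\pi)$ in the notation of the proof of Lemma \ref{lem:cost}.

For $\varphi\ne2\pi$ close to $2\pi$, the free precession $u\equiv w(\varphi)$ has tilt $\delta$ and final twist close to $2\pi$. By Lemma \ref{lem:dist} it costs less than $|v|^2$. This is a contradiction.
\end{pf}

We turn to prolate bodies. If $\Jc<\pi^2$, then by \eqref{eq:lower} $Q(1)$ has positive scalar part, and so has a twist $\varphi\in(-\pi,\pi)$. We call the real number $\varphi+\eta z$ the \emph{total twist} of the maneuver. Unlike the twist of $R(1)$, it records extra revolutions about the symmetry axis, which are cheap for a slender body.

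\begin{thm}\label{thm:unique}
For an axisymmetric body with $0<c\le1$, Problem \ref{pb:1} has exactly one solution if the target is not a half-turn, and exactly two if it is.

Moreover, let $c<1$ and $\delta<\pi$. Then an extremal ending at $R^*$ is optimal whenever its total twist is $\vartheta$ and its cost is at most the free precession cost $\Jc_0$ of Lemma \ref{lem:cost}.
\end{thm}

\begin{pf}
If $c=1$ or $\delta=\pi$, then \eqref{eq:hardy} and \eqref{eq:lower} show that the optimal maneuvers are exactly $u\equiv w$, where $w$ is a shortest vector with $e^w=\pm R^*$. This gives the stated count. Assume from now on that $c<1$ and $\delta<\pi$.

\emph{Step 1: a candidate.} Consider the maneuvers to $R^*$ with total twist $\vartheta$ and cost at most $\Jc_0$. This set is nonempty and weakly compact, so $\Jc$ has a minimizer on it. Nearby maneuvers to $R^*$ have the same total twist, so this minimizer is an extremal. Let $V$ be any extremal in the set. It satisfies \eqref{eq:L}.

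If $b=0$, then $u=P$ by \eqref{eq:L}, so $u\equiv v$, and $v_3=b/\eta=0$. Hence $\vartheta=0$ and $\Jc=\delta^2$. By \eqref{eq:hardy} and \eqref{eq:lower}, every maneuver with tilt $\delta$ costs at least $\delta^2$, with equality only for constant horizontal $u$ of length $\delta$. So $V$ is the only optimal maneuver. We may therefore assume $b\ne0$.

\emph{Step 2: comparison with a squared distance.} The curve $k(s)=e^{-sv}Q(s)$ has body velocity $u-P$. Let $K=k(1)$. Then $Q(1)=e^vK$ and $d(Q(1),K)=\nu$.

Let $\tilde V$ be any maneuver, with $\tilde u,\tilde Q,\tilde z$ defined accordingly. By the equation $-\ddot V=12(P+be_3)$ and by \eqref{eq:hardy},
\begin{align}
\Jc(\tilde V)-\Jc(V)&=\Jc(\tilde V-V)+2\langle P+be_3,\tilde u-u\rangle\nonumber\\
&\ge\|\tilde u-u+P\|^2-\nu^2+2b(\tilde z-z)\nonumber\\
&\ge d(\tilde Q(1),K)^2-d(Q(1),K)^2+2b(\tilde z-z).\label{eq:compare}
\end{align}
The last step holds because $\tilde Qk^{-1}$ joins $1$ to $\tilde Q(1)K^{-1}$ with speed $|\tilde u-u+P|$.

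\emph{Step 3: the position of $K$.} Suppose $b>0$, and put $L=\|u-P\|$. Since $d(1,K)\le L<\pi$, we have $K_0>0$. The mean of $u-P$ is $be_3$, so the curve $k(s)e^{-\pi se_3}$ has squared length at most
\[
\|u-P-\pi e_3\|^2=L^2-2\pi b+\pi^2<\pi^2 ,
\]
where we used \eqref{eq:L}. The scalar part of its endpoint is therefore positive, and this scalar part is $K_3$. Hence $K$ has tilt less than $\pi$ and twist $\varphi_K\in(0,\pi)$.

\emph{Step 4: a supporting line.} Still with $b>0$, let $f$ be the function of Lemma \ref{lem:dist} for the family through $Q(1)$, and let $\varphi\in(-\pi,\pi)$ be the twist of $Q(1)$. Then $f'(\varphi)=v_3+P_3(1)=2v_3>0$, which forces $\varphi>\varphi_K$. The function $f$ is strictly convex on $[\varphi_K,\pi]$, and $f\ge f(\varphi_K)$ everywhere. Its tangent at $\varphi$ is increasing, so
\[
f(\tilde\varphi)>f(\varphi)+2v_3(\tilde\varphi-\varphi)\qquad\text{for all }\tilde\varphi\in(-\pi,\pi),\ \tilde\varphi\ne\varphi .
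\]

Let $\tilde V$ have tilt $\delta$, cost less than $\pi^2$, and total twist $\tilde\vartheta=\tilde\varphi+\eta\tilde z$. Rotate it so that $\tilde Q(1)=Q_{\tilde\varphi}$. Since $b=\eta v_3$, inequality \eqref{eq:compare} gives
\begin{equation}\label{eq:support}
\Jc(\tilde V)\ge\Jc(V)+2v_3(\tilde\vartheta-\vartheta),\qquad\text{strictly unless }\tilde\varphi=\varphi .
\end{equation}
We have also shown that $\varphi\ne0$. The sign of $\vartheta$ was not used, so by a flip both conclusions hold for $b<0$ as well.

Apply \eqref{eq:support} to a constant horizontal $\tilde u$ of length $\delta$. It has $\tilde\varphi=\tilde\vartheta=0$ and cost $\delta^2\le\Jc(V)$. We obtain $v_3\vartheta>0$, so $v_3>0$ and $\vartheta>0$.

\emph{Step 5: counting.} Let $\tilde V$ end at $\pm R^*$, with $\Jc(\tilde V)\le\Jc(V)$. Then $\tilde\vartheta\in\vartheta+2\pi\mathbb{Z}$. Applying \eqref{eq:support} to $\tilde V$ and to its flip gives $|\tilde\vartheta|\le\vartheta$. So either $\tilde\vartheta=\vartheta$, or $\vartheta=\pi$ and $\tilde\vartheta=-\pi$.

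In the first case $\tilde V$ ends at $R^*$. By \eqref{eq:support}, $\tilde\varphi=\varphi$, and hence $\tilde z=z$ and $\tilde Q(1)=Q(1)$. Equality then holds throughout \eqref{eq:compare}. Thus $\tilde Qk^{-1}$ is a shortest curve of constant speed from $1$ to $e^v$. Since $\nu<2\pi$, it equals $e^{sv}$, and $\tilde V=V$.

The second case occurs only for half-turns. Then a flip followed by a suitable fixed rotation is a cost-preserving bijection between maneuvers to $R^*$ of total twist $\pi$ and maneuvers to $-R^*$ of total twist $-\pi$. This gives exactly one further optimal maneuver.
\end{pf}

\begin{rem}
The second part of Theorem \ref{thm:unique} certifies computations for prolate bodies. Suppose that a descent method starts from the free precession, keeps the endpoint and the total twist fixed, and converges to an extremal. Then its limit is the global optimum.
\end{rem}

\subsection{Three Distinct Moments of Inertia}\label{sec:tri}

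Now let $J$ be arbitrary, and put $A=J^{-1}$. A variation $Y$ of $\Omega$ moves $R(1)$ with spatial velocity $\int\Ad_RY\drm t$, so the endpoint map is again a submersion. The corresponding variation of $\tau$ is $J\dot Y-JY\times\Omega-M\times Y$. The multiplier rule gives $-J(\dot\tau+\Omega\times\tau)-\tau\times M=\Ad_R^{-1}p$ for a constant $p\in\R^3$. In the spatial frame this reads
\begin{equation}\label{eq:spatial}
-\ddot\Pi=\Ad_RA\Ad_R^{-1}\,(p+\dot\Pi\times\Pi),\qquad \Pi(0)=\Pi(1)=0 .
\end{equation}

\begin{thm}\label{thm:triaxial}
Let $J_1,J_2,J_3$ be distinct, and let $\omega\in\R^3$ satisfy $\omega_1\omega_2\omega_3\ne0$. For all sufficiently small $\epsilon>0$, no optimal maneuver to $e^{\epsilon\omega}$ has kinetic energy symmetric about $t=\frac12$.
\end{thm}

\begin{pf}
The maneuver $\Omega=\epsilon\sigma\omega$ costs $O(\epsilon^2)$. An optimal maneuver therefore has $\Pi=O(\epsilon)$ in $H^1$ and $R=1+O(\epsilon)$. The terminal condition then gives $\int\Pi\drm t=\epsilon J\omega+O(\epsilon^2)$. Integrating \eqref{eq:spatial} against $\sigma$ gives $12\int\Pi\drm t=Ap+O(\epsilon|p|+\epsilon^2)$. Hence $p=12\epsilon J^2\omega+O(\epsilon^2)$.

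By \eqref{eq:spatial}, it follows that $\Pi=\epsilon\sigma J\omega+O(\epsilon^2)$ in $C^1$. So $\dot\Pi\times\Pi=O(\epsilon^3)$ and $R=e^{\epsilon s\omega}+O(\epsilon^2)$. Substituting once more,
\[
-\ddot\Pi=Ap+12\epsilon^2s\,n+O(\epsilon^3),\qquad n=\omega\times J\omega-A(\omega\times J^2\omega).
\]
Let $-\ddot\psi=12(s-\frac12)$ with $\psi(0)=\psi(1)=0$. Then $\psi\not\equiv0$ and $\psi(1-t)=-\psi(t)$. For a constant vector $a=\epsilon J\omega+O(\epsilon^2)$ we obtain
\[
M=\sigma a+\epsilon^2\big(\psi n-s\sigma\,\omega\times J\omega\big)+O(\epsilon^3).
\]
The kinetic energy $\mathcal{T}=\frac12M\cdot AM$ therefore satisfies
\[
\mathcal{T}(t)-\mathcal{T}(1-t)=2\epsilon^3\sigma(t)\psi(t)\,\omega\cdot n+O(\epsilon^4).
\]
Finally, $\omega\cdot n=-\det(J^{-1}\omega,\omega,J^2\omega)$, which equals
\[
-\omega_1\omega_2\omega_3\,\frac{(J_2-J_1)(J_3-J_1)(J_3-J_2)(J_1+J_2+J_3)}{J_1J_2J_3}
\]
and is nonzero.
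\end{pf}

\begin{cor}
For a physical rigid body, all optimal rest-to-rest maneuvers are symmetric about the midpoint if and only if two principal moments are equal.
\end{cor}

\begin{pf}
Combine Theorems \ref{thm:sym} and \ref{thm:triaxial}.
\end{pf}

\section{Discrete-Time Results}\label{sec:disc}

\subsection{Problem Formulation}

We return to $J=\mathrm{diag}(1,1,c)$ and take $N$ steps of length $h=1/N$. In the discrete Lagrange--d'Alembert principle \cite{MW}, choose the exact discrete Lagrangian of the free body, and apply the forces $h\tau_k$ at the nodes. Since the free motion is elementary, the resulting reversible scheme is explicit.

\begin{prb}\label{pb:3}
Minimize $\sum_{k=0}^N|\tau_k|^2$ subject to
\begin{enumerate}
\item the discrete dynamics
\begin{align*}
&M_k^+=M_k^-+h\tau_k, &&k=0,\dots,N,\\
&R_{k+1}=R_k\,e^{hM_k^+}Z_k,\qquad M_{k+1}^-=\Ad_{Z_k}^{-1}M_k^+, &&k=0,\dots,N-1,
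\end{align*}
where $Z_k=\exp\big(h\eta(M_k^+\cdot e_3)e_3\big)$,
\item the boundary conditions $R_0=1$, $R_N=\pm R^*$, $M_0^-=M_N^+=0$.
\end{enumerate}
\end{prb}

In the frame of Section \ref{sec:form}, $V$ is now a step function, with value $V_k$ on $((k-1)h,kh)$ for $k=1,\dots,N$. Put $V_0=V_{N+1}=0$. Then $V_{k+1}-V_k=h\Ad_{Z(kh)}\tau_k$. The constraints are those of Problem \ref{pb:2}, and up to a constant factor the cost is
\[
\Jc_N(V)=\frac{(N+1)(N+2)}{12N}\sum_{k=0}^N|V_{k+1}-V_k|^2 .
\]
Free motions reach every target, so minimizers exist.

\subsection{Exact Symmetry of the Discrete Optimum}

Let $\sigma^N$ be the step function with values $6k(N+1-k)/((N+1)(N+2))$. Its integral is $1$, and we use it in place of $\sigma$ to define $s$, $u$ and the inner product. Define $\Gc_Nf=Y/\sigma^N$, where
\[
2Y_k-Y_{k+1}-Y_{k-1}=\frac{12\bar f_k}{(N+1)(N+2)},\qquad Y_0=Y_{N+1}=0,
\]
and $\bar f_k$ is the average of $f$ over the $k$th step.

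This operator is self-adjoint and commutes with the reversal. The argument of Section \ref{sec:nec}, applied to polynomials in $k$, shows that its nonzero eigenvalues are $g_0,\dots,g_{N-1}$. So \eqref{eq:gap} holds. By \eqref{eq:dend}, the normal multiplier rule for Problem \ref{pb:3} is exactly \eqref{eq:EL} with $\Gc_N$ in place of $\Gc$. Thus Lemma \ref{lem:test} is valid for every $N$, and we obtain the following result.

\begin{thm}\label{thm:discrete}
For each $c\in(0,2]$ there is an $N_0$ with the following property. For all $N\ge N_0$ and all targets, every solution of Problem \ref{pb:3} satisfies
\[
\tau_{N-k}=H\tau_k,\qquad M^+_{N-k}=-HM_k^-,\qquad k=0,\dots,N,
\]
for some half-turn $H$ about a horizontal axis.
\end{thm}

\begin{pf}
Otherwise there are $N\to\infty$, targets $R_N^*\to R^*$, and minimizers $V^N$ without this symmetry. By the \emph{sample} of a function $Y$ we mean the step function with values $Y(k/(N+1))$.

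Take an optimal $V^*$ for $R^*$, and three smooth compactly supported variations on whose span \eqref{eq:dend} is onto. The endpoint is a smooth function of $V\in L^\infty$. By the inverse function theorem, we can add $o(1)$ multiples of the sampled variations to the sample of $V^*$ so as to reach $\pm R_N^*$. Hence $\limsup\Jc_N(V^N)\le\Jc(V^*)$.

The piecewise linear function with values $V^N_k$ at the points $k/(N+1)$ has cost $\Jc\le\Jc_N(V^N)$. By compactness and lower semicontinuity, a subsequence of $V^N$ converges uniformly to an optimal maneuver $V$ for $R^*$.

Choose three such variations at $V$. Their samples show that the discrete endpoint map is a submersion at $V^N$ for large $N$, so a normal multiplier $v^N$ exists. Testing the multiplier rule on the same samples shows that $v^N$ converges to the multiplier $v$ of $V$. Thus $P^N\to P$ and $\sigma^N\to\sigma$ uniformly, and
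\[
\int_0^1\big|V^N-\tfrac16\sigma^NP^N\big|\drm t\ \longrightarrow\ \int_0^1\big|V-\tfrac16\sigma P\big|\drm t .
\]
These are the integrals in \eqref{eq:test}. The limit $V$ satisfies the strict inequalities \eqref{eq:test}, so $V^N$ does too for large $N$. Lemma \ref{lem:test} gives $V^N_{N+1-k}=\Sigma V^N_k$. As in Theorem \ref{thm:sym}, this is the asserted symmetry, and we have a contradiction.
\end{pf}

\section{Conclusion}

We have settled when the least-effort rest-to-rest maneuvers of a physical rigid body are all symmetric about the midpoint: exactly when the body is axisymmetric. For such bodies a reversible variational scheme with enough steps recovers the symmetry exactly, in line with the expectation in \cite{HLSB}. For three distinct moments there is an asymmetry that belongs to the continuous problem. For prolate axisymmetric bodies we have also counted the optimal maneuvers to every target, and given a test under which an extremal is the global optimum.

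The count for oblate bodies remains open. Remark \ref{rem:disc} shows that half-turns are not the only targets with several optimal maneuvers. We expect, but have not proved, that for $1<c\le2$ the only other such targets are large turns about the symmetry axis. Uniqueness for large maneuvers of bodies with three distinct moments is also open.

\end{document}
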